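# Identification and Strong Consistency in Linear Regression with a Single Overdispersed Count as Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate is often observed through one count per subject. If the count is conditionally Poisson, its error variance can be estimated from its mean, and simulation-extrapolation (SIMEX) can then correct the regression slope. We ask what remains possible when the counted objects cluster to an unknown degree. For linear regression with an error variance that is an unknown quadratic function of the true covariate, we give a necessary and sufficient condition for identification of the slope. The six Meixner laws take the place of the normal law in Reiersøl's theorem. Outside the exceptional laws, a closed-form estimator is strongly consistent and asymptotically normal, and it restores the consistency of SIMEX. Under Poisson cluster sampling, no positive covariate is exceptional. We extend this last result to several markers with unknown cluster-size distributions.

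## 1. Introduction

In a tissue microarray study, the number $W$ of marked cells in a small core stands in for the cell density $X$ of a whole tumour. Li et al. (2004) treat $W$ as Poisson given $X$ and derive a corrected score for linear regression. Yang et al. (2025) adapt the SIMEX method of Cook and Stefanski (1994) to this model. Their POI-SIMEX estimator needs only one core per subject, because under the Poisson law the error variance equals $E[W]$.

Cells, however, often occur in clusters. The error variance then exceeds $E[W]$ by an unknown amount, and POI-SIMEX undercorrects. The counts alone cannot reveal this amount, since variation of $X$ between subjects also makes them overdispersed. We ask whether one count and one response per subject still determine the slope.

For additive errors independent of $X$, the corresponding question has a classical answer. Geary (1942) estimates the slope from higher cumulants. Reiersøl (1950) proves that a nonzero slope is unidentified exactly when $X$ is normal and one of the two errors has a normal component. Schennach and Hu (2013) extend this to nonlinear regression. Ben-Moshe (2021) extends it to several covariates and constructs an estimator from second derivatives of the log characteristic function, a device we also use. All of these results require the measurement error to be independent of $X$, which counting error is not.

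Less is known when the error depends on $X$. Devanarayan and Stefanski (2002) estimate heteroscedastic variances from replicates. Evdokimov and Zeleneev (2024) use an instrument and a small-error approximation. Without side information, Chen et al. (2009) treat a discrete covariate whose surrogate has the same support, and Hu et al. (2022) give sufficient conditions, based on completeness, for continuous surrogates. We know of no necessary and sufficient condition when the error variance is an unknown linear or quadratic function of $X$.

This paper makes three contributions: 1) a complete description of the slopes compatible with the data when that function is quadratic; 2) a closed-form, root-$N$ consistent estimator for every non-exceptional covariate law, with a strongly consistent version of SIMEX; 3) identification of the whole model for several correlated markers with unknown cluster-size distributions. The answer depends on the kind of overdispersion. Under clustering, a positive covariate is never exceptional. Under a random multiplicative intensity, the gamma law is exceptional, and this is the covariate law used by Li et al. (2004) and in the simulations of Yang et al. (2025).

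Section 2 sets out the model and the estimator. Section 3 proves the identification and consistency results. Section 4 works through two numerical examples, and Section 5 concludes.

## 2. Overdispersed Error Model Framework

### 2.1. Error model assumptions

We observe independent copies $(Y_j,W_j)$, $j=1,\dots,N$, of $(Y,W)$, with all cores of unit area. Fix a polynomial $v_*$ of degree at most two and a linear space $\mathcal L$ of such polynomials. We assume:

**(A1)** $Y=\beta_0+\beta_1X+\epsilon$, where $\epsilon$ has mean zero and is independent of $(X,W)$. Both $X$ and $\epsilon$ have finite variance, and $X$ is not concentrated on two points.

**(A2)** $E[W\mid X]=X$ and $\operatorname{Var}[W\mid X]=v(X)$, where $v(x)=\phi_0+\phi_1x+\phi_2x^2$ and $\phi_2>-1$.

**(A3)** $v\in v_*+\mathcal L$.

The laws of $X$, of $\epsilon$ and of $W$ given $X$ are otherwise unspecified. The bound on $\phi_2$ is automatic when $X$ is unbounded. The Poisson model has $v_*(x)=x$ and $\mathcal L=\{0\}$. Two standard departures from it are also covered.

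* *Clustering.* Given $X$, the core meets a Poisson number of clusters, with mean $X/E[C]$. Their contributions to the count are independent copies of a positive integer variable $C$. Then $v(x)=\phi x$ with $\phi=E[C^2]/E[C]$.
* *Random intensity.* The count is Poisson with mean $XH$, where $H$ is independent of $X$ and has mean one. Then $v(x)=x+\phi x^2$ with $\phi=\operatorname{Var}[H]$.

The two mechanisms together give $v(x)=\phi_1x+\phi_2x^2$.

A *structure* is a choice of $\beta_0$, $\beta_1$ and the laws of $(X,W)$ and $\epsilon$ satisfying (A1)–(A3). Two structures are *equivalent* if they give the same law of $(Y,W)$. The slope is *identified* if all equivalent structures share it.

Write $\sigma^2=E[v(X)]$ for the measurement error variance. Then

$$\operatorname{Cov}[Y,W]=\beta_1\operatorname{Var}[X],\qquad \operatorname{Var}[W]=\operatorname{Var}[X]+\sigma^2. \tag{1}$$

Hence a zero slope is always identified, and a nonzero slope is identified exactly when $\sigma^2$ is.

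### 2.2. The SIMEX algorithm for overdispersed surrogates

We estimate $v$ from pairs of different subjects, using the sum of their responses as an instrument.

For $g(x)=g_0+g_1x+g_2x^2$, put $g^\circ(x,y)=g_0+g_1(x+y)/2+g_2xy$. Let $\ell_1,\dots,\ell_p$ be a basis of $\mathcal L$, and write $v=v_*+\sum_l\alpha_l\ell_l$. For $\beta_1\neq0$, set $\gamma=(1+\phi_2)/\beta_1$ and $\theta=(\gamma,\alpha_1,\dots,\alpha_p)^\top$. Define

$$D_{jk}=\tfrac12(W_j-W_k)^2-v_*^\circ(W_j,W_k),$$

$$R_{jk}=\Big(\tfrac12(W_j-W_k)(Y_j-Y_k),\ \ell_1^\circ(W_j,W_k),\dots,\ell_p^\circ(W_j,W_k)\Big)^\top .$$

**Proposition 2.1.** *Under (A1)–(A3) with $\beta_1\ne0$,*

$$E[D_{12}-\theta^\top R_{12}\mid Y_1+Y_2]=0 .$$

*Proof.* Condition on $(X_1,X_2,\epsilon_1,\epsilon_2)$. The counts are then independent, with means $X_j$ and variances $v(X_j)$. Since

$$\tfrac12\{v(X_1)+v(X_2)\}-v^\circ(X_1,X_2)=\tfrac12\phi_2(X_1-X_2)^2,$$

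the conditional mean of $D_{12}-\theta^\top R_{12}$ is

$$\tfrac12(1+\phi_2)(X_1-X_2)^2-\tfrac\gamma2(X_1-X_2)(Y_1-Y_2)=-\tfrac\gamma2(X_1-X_2)(\epsilon_1-\epsilon_2).$$

Exchanging $\epsilon_1$ and $\epsilon_2$ preserves the joint law and the sum $Y_1+Y_2$, but reverses the sign of this expression. Its conditional mean given $Y_1+Y_2$ is therefore zero. ∎

Fix a probability density $\omega$ that is positive near zero. For complex functions, put $\langle g,h\rangle=\operatorname{Re}\int g\bar h\,\omega\,dt$. Let

$$\hat D(t)=\frac1{N^2}\sum_{j,k}D_{jk}e^{it(Y_j+Y_k)},\qquad \hat R(t)=\frac1{N^2}\sum_{j,k}R_{jk}e^{it(Y_j+Y_k)} .$$

Each double sum is a quadratic polynomial in single averages, so it takes $O(N)$ operations. The least squares regression of $\hat D$ on $\hat R$ gives

$$\hat\theta=\hat G^{-1}\langle\hat R,\hat D\rangle,\qquad \hat G=\langle\hat R,\hat R^\top\rangle , \tag{2}$$

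and with it $\hat\gamma$, $\hat v$ and $\hat\phi_2$. With $S_W^2$ the sample variance of the counts, define

$$\hat\beta_1=\frac{1+\hat\phi_2}{\hat\gamma},\qquad \hat\sigma^2=\max\Big\{0,\ \frac{\hat v(\bar W)+\hat\phi_2S_W^2}{1+\hat\phi_2}\Big\}. \tag{3}$$

Any of these may be given an arbitrary value when it is undefined.

The estimate $\hat\sigma^2$ replaces $\bar W$ in POI-SIMEX. Fix a grid of at least two values $\lambda\ge0$ and a number $B$ of simulations. At each $\lambda$, regress $Y_j$ on $W_j+\lambda^{1/2}\hat\sigma U_{j,b}$, where the $U_{j,b}$ are independent standard normal pseudo-errors, and average the $B$ slopes. Fit a least squares line in $\lambda$ to the reciprocals of these averages. The estimator $\hat\beta_{\rm SIMEX}$ is the reciprocal of the fitted value at $\lambda=-1$.

## 3. Identification and consistency with overdispersed surrogates in linear regression

### 3.1. Identification of the slope

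Let $\chi(u)=E[e^{iuX}]$, and for $u$ near zero define

$$m(u)=\frac{E[Xe^{iuX}]}{\chi(u)},\qquad q(u)=\frac{E[X^2e^{iuX}]}{\chi(u)}-m(u)^2 .$$

Then $(\log\chi)'=im$ and $m'=iq$. Since $q(0)>0$, the function $m$ takes infinitely many values in every neighbourhood of zero.

Put $f_k(t)=E[W^ke^{itY}]$. By (A1) and (A2), for $t$ near zero and $u=\beta_1t$,

$$\frac{f_1(t)}{f_0(t)}=m(u),\qquad \frac{f_2(t)}{f_0(t)}=m(u)^2+(1+\phi_2)q(u)+v(m(u)). \tag{4}$$

We use a standard fact (Lukacs, 1970, Chapter 7). If a characteristic function agrees near zero with a holomorphic function, then the variable has a finite moment generating function near zero. The characteristic function is then holomorphic in a strip about the real axis, and so is determined by its values near zero.

Call $X$ a *Meixner variable with variance function $V$* if $q=V(m)$ near zero for a real polynomial $V(x)=V_0+V_1x+V_2x^2$. In that case $m'=iV(m)$, so $m$ and $\chi$ agree near zero with holomorphic functions. The cumulant generating function $K$ of $X$ thus exists and satisfies $K''=V(K')$. The nondegenerate laws with this property are exactly the following (Meixner, 1934; Laha and Lukacs, 1960; Morris, 1982).

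| $V(x)$ | Law of $X$ |
|---|---|
| constant | normal |
| $h(x-x_0)$ | $x_0+h\cdot{}$Poisson |
| $(x-x_0)^2/a$ | $x_0\pm{}$gamma with shape $a$ |
| $V_2>0$, two real roots | affine image of a negative binomial |
| $V_2>0$, no real root | affine image of a generalized hyperbolic secant |
| $V_2=-1/n$, $n$ a positive integer | affine image of a binomial with $n$ trials |

Call $X$ *exceptional* if it is a Meixner variable with $V\in\mathcal L$.

For a Meixner variable, let $X^{*r}$ denote the law with cumulant generating function $rK$, when there is one, and let $\chi_r$ be its characteristic function. The first five types are infinitely divisible, so $X^{*r}$ exists for all $r>0$. In the binomial case it exists exactly when $rn$ is an integer, because its variance function would be $rV(x/r)$.

Call $r\neq1$ *admissible* if $r>0$ for the first five types, or if $r\in\{2/n,3/n,\dots\}$ for the binomial type. For admissible $r$, the law $X^{*|r-1|}$ also exists and $r+V_2>0$. By (A1) we have $n\ge2$, so also $1+V_2>0$.

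**Theorem 3.1.** *Assume (A1)–(A3) and $\beta_1\ne0$. There is an equivalent structure with slope $b\ne\beta_1$ if and only if $X$ is exceptional, $b=r\beta_1$ for an admissible $r$, and one of the following holds.*

*(a) $r>1$ and $\epsilon\overset{d}{=}\beta_1X'+\epsilon'$, where $X'\sim X^{*(r-1)}$ is independent of $\epsilon'$.*

*(b) $r<1$ and $(X,W)\overset{d}{=}(X'+X'',W')$, where $X''\sim X^{*(1-r)}$ is independent of $(X',W')$.*

*The equivalent structure has error variance function*

$$\tilde v=v+cV,\qquad c=\frac{(1+\phi_2)(r-1)}{r+V_2}. \tag{5}$$

In case (a), part of the regression error can be moved into the covariate. In case (b), part of the covariate has no effect on the count and can be moved into the regression error.

*Proof.* **Necessity.** Mark the equivalent structure with tildes. By (1), $r=b/\beta_1$ is positive. The first identity in (4) gives $\tilde m(ru)=m(u)$ near zero. Integrating and differentiating this relation, we have near zero

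$$\tilde\chi(ru)=\chi(u)^r,\qquad \tilde m(ru)=m(u),\qquad \tilde q(ru)=q(u)/r. \tag{6}$$

The second identity in (4) now gives

$$c\,q=(\tilde v-v)(m),\qquad\text{where } c=1+\phi_2-(1+\tilde\phi_2)/r . \tag{7}$$

Suppose $c=0$. Since $m$ takes infinitely many values, $\tilde v=v$. Then $(1+\phi_2)(1-1/r)=0$, which contradicts $r\ne1$.

Hence $c\ne0$, and $X$ is a Meixner variable with $V=(\tilde v-v)/c\in\mathcal L$. By (6), $r\tilde X\sim X^{*r}$. As $\tilde X$ is not concentrated on two points, $r$ is admissible. Substituting $\tilde\phi_2=\phi_2+cV_2$ in the definition of $c$ gives (5).

Let $\eta$ and $\tilde\eta$ be the characteristic functions of $\beta_0+\epsilon$ and $\tilde\beta_0+\tilde\epsilon$. Equivalence means that, for all real $s$ and $t$,

$$\eta(t)\,E[e^{isW+it\beta_1X}]=\tilde\eta(t)\,E[e^{is\tilde W+it\beta_1r\tilde X}]. \tag{8}$$

At $s=0$ this reads $\eta(t)\chi(\beta_1t)=\tilde\eta(t)\chi_r(\beta_1t)$. The functions $\chi$ and $\chi_r$ are holomorphic in a strip. Their real zeros are therefore isolated, and they may be cancelled by continuity.

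If $r>1$, then $\chi_r=\chi\,\chi_{r-1}$. Hence $\eta(t)=\tilde\eta(t)\chi_{r-1}(\beta_1t)$, which is (a).

If $r<1$, we obtain in the same way $\tilde\eta(t)=\eta(t)\chi_{1-r}(\beta_1t)$. Insert this in (8) and cancel $\eta(t)$ near zero to get

$$E[e^{isW+iuX}]=\chi_{1-r}(u)\,E[e^{is\tilde W+iur\tilde X}].$$

For each $s$, both sides are holomorphic in $u$ in a strip, so the identity holds for all real $u$. This is (b), with $(X',W')=(r\tilde X,\tilde W)$.

**Sufficiency.** In case (a), take $(X,W)$, $X'$ and $\epsilon'$ independent, and put

$$\tilde X=(X+X')/r,\qquad \tilde W=W,\qquad \tilde\beta_0+\tilde\epsilon=\beta_0+\epsilon'.$$

In case (b), take $\epsilon$ independent of $(X',W',X'')$, and put

$$\tilde X=X'/r,\qquad \tilde W=W',\qquad \tilde\beta_0+\tilde\epsilon=\beta_0+\epsilon+\beta_1X''.$$

Choose $\tilde\beta_0$ to centre $\tilde\epsilon$. In both cases $r\tilde X\sim X^{*r}$, so (6) holds. Moreover, (A1) holds with slope $r\beta_1$, and the law of $(Y,W)$ is unchanged. It remains to verify (A2) and (A3).

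Define $c$ and $\tilde v$ by (5). Then $\tilde v\in v_*+\mathcal L$ and

$$1+\tilde\phi_2=\frac{(1+\phi_2)\,r\,(1+V_2)}{r+V_2}>0 .$$

Direct substitution, using $q=V(m)$, shows that (7) holds.

Because $\tilde\epsilon$ is independent of $(\tilde X,\tilde W)$, for $u=\beta_1t$ near zero we have

$$E[\tilde W^ke^{iru\tilde X}]/\tilde\chi(ru)=f_k(t)/f_0(t).$$

Apply (4) for the original structure, followed by (6) and (7). For $k=1$ the right side equals $\tilde m$, and for $k=2$ it equals $\tilde m^2+(1+\tilde\phi_2)\tilde q+\tilde v(\tilde m)$, both evaluated at $ru$. Thus, for $u$ near zero,

$$E[(\tilde W-\tilde X)e^{iu\tilde X}]=0,\qquad E[\{\tilde W^2-\tilde X^2-\tilde v(\tilde X)\}e^{iu\tilde X}]=0. \tag{9}$$

To extend (9) to all $u$, we check that $E[\tilde W^2e^{\delta r|\tilde X|}]<\infty$ for small $\delta>0$. By (A2), $E[W^2e^{\delta|X|}]<\infty$ for small $\delta$. In case (a) the claim follows from the independence of $X'$. In case (b), choose $L$ with $P(|X''|\le L)>0$. Independence then gives

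$$P(|X''|\le L)\,E[W'^2e^{\delta|X'|}]\le e^{\delta L}E[W^2e^{\delta|X|}]<\infty .$$

The transforms in (9) are therefore holomorphic in a strip and vanish identically. By uniqueness of Fourier transforms, $E[\tilde W\mid\tilde X]=\tilde X$ and $\operatorname{Var}[\tilde W\mid\tilde X]=\tilde v(\tilde X)$. ∎

**Corollary 3.2.** *Under (A1)–(A3), the slope is identified in each of the following cases.*

*(i) $v$ is an unknown constant and $X$ is not normal.*

*(ii) $v(x)=\phi x$ with $\phi$ unknown, and $X$ is not a multiple of a Poisson variable. In particular, this holds whenever $X>0$ almost surely.*

*(iii) $v(x)=x+\phi x^2$ or $v(x)=\phi_1x+\phi_2x^2$ with unknown coefficients, and $X$ is positive, continuously distributed and not gamma.*

*Proof.* Parts (i) and (ii) are the first two rows of the table, with $x_0=0$ in the second. A multiple of a Poisson variable has an atom at zero. For (iii), the only positive continuous Meixner laws are shifted gamma laws, and $V(0)=0$ forces the shift to be zero. ∎

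Part (i) recovers Reiersøl's exception for finite variances, without requiring the error to be independent of $X$.

Every exceptional law is a real obstruction. The value $r=2$ is always admissible, so identification fails when $\epsilon$ contains a centred independent copy of $\beta_1X$. Some restriction on $v$ is also necessary. Without one, the same construction works for every law of $X$, since $E[W\mid X+X']=(X+X')/2$ by symmetry.

Error-free covariates $Z$ and unequal core areas $A$ can be handled by conditioning, with $W/A$ as the surrogate. If $\epsilon$ is independent of $(X,W,Z,A)$, it suffices that the conditional model identify the slope on a set of values of $(Z,A)$ of positive probability.

### 3.2. Strong consistency and asymptotic normality

Let $R(t)=E[R_{12}e^{it(Y_1+Y_2)}]$ and $G=\langle R,R^\top\rangle$. Put $\rho_{jk}=D_{jk}-\theta^\top R_{jk}$ and, for $k\ne j$,

$$\xi_j(t)=E[\rho_{jk}e^{it(Y_j+Y_k)}\mid Y_j,W_j].$$

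**Theorem 3.3.** *Assume (A1)–(A3) and the conditions*

*(R1) $\beta_1\ne0$;*

*(R2) $X$ is not exceptional.*

*Then $G$ is nonsingular, and almost surely*

$$\hat\theta\to\theta,\qquad \hat\sigma^2\to\sigma^2,\qquad \hat\beta_1\to\beta_1,\qquad \hat\beta_{\rm SIMEX}\to\beta_1 .$$

*If also $E[W^4]<\infty$, then*

$$\sqrt N(\hat\theta-\theta)\overset{d}{\to}N(0,\,4G^{-1}\Omega G^{-1}),\qquad \Omega=\operatorname{Var}\langle R,\xi_1\rangle,$$

*and $\sqrt N(\hat\beta_1-\beta_1)$ has a centred normal limit.*

*Proof.* Use (4) and the exchange of $\epsilon_1$ and $\epsilon_2$ from Proposition 2.1. For $t$ near zero and $u=\beta_1t$, they give

$$R(t)=f_0(t)^2\big(\beta_1q(u),\ \ell_1(m(u)),\dots,\ell_p(m(u))\big)^\top .$$

Suppose $a^\top Ga=0$ for a real vector $a=(a_0,\dots,a_p)^\top$. By continuity, $a^\top R$ vanishes near zero. Hence $a_0\beta_1q+\ell(m)=0$ near zero, where $\ell=\sum_{l\ge1}a_l\ell_l$. If $a_0\neq0$, then $X$ is exceptional, contrary to (R2). If $a_0=0$, then $\ell=0$ because $m$ takes infinitely many values. Thus $a=0$, and $G$ is nonsingular.

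The functions $\hat D$ and $\hat R$ are quadratic polynomials in the averages $N^{-1}\sum_jT_je^{itY_j}$, where $T$ is one of $1,W,Y,W^2,WY$. By the strong law and Fubini's theorem, almost surely each average converges to its mean for almost every $t$. Each is bounded by $N^{-1}\sum_j|T_j|$, which is almost surely bounded in $N$.

Dominated convergence and Proposition 2.1 now give $\hat R\to R$ and $\hat D\to\theta^\top R$ in $L^2(\omega)$, almost surely. Hence $\hat\theta\to\theta$ and $\hat\beta_1\to\beta_1$.

By (1), $\sigma^2=v(E[W])+\phi_2(\operatorname{Var}[W]-\sigma^2)$. Comparing with (3) gives $\hat\sigma^2\to\sigma^2$.

Applying the strong law to the sample covariances of $(Y,W,U)$ shows that each simulated slope converges almost surely to

$$\frac{\beta_1\operatorname{Var}[X]}{\operatorname{Var}[X]+(1+\lambda)\sigma^2}.$$

The reciprocal of this limit is affine in $\lambda$ and equals $1/\beta_1$ at $\lambda=-1$. A least squares line on a fixed grid is continuous in the data, so $\hat\beta_{\rm SIMEX}\to\beta_1$.

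Now assume $E[W^4]<\infty$. Then $E[X^4]<\infty$ and $E[W^2Y^2]<\infty$, so $\rho_{11}$ and $\rho_{12}$ are square integrable. Put $\hat e=\hat D-\theta^\top\hat R$, so that $\hat\theta-\theta=\hat G^{-1}\langle\hat R,\hat e\rangle$. With $h_{jk}(t)=\rho_{jk}e^{it(Y_j+Y_k)}$,

$$\hat e=\frac{2(N-1)}{N^2}\sum_j\xi_j+\frac1{N^2}\sum_jh_{jj}+\frac1{N^2}\sum_{j\ne k}(h_{jk}-\xi_j-\xi_k).$$

By Proposition 2.1, the $\xi_j$ have mean zero. The terms of the last sum are orthogonal for distinct unordered pairs. Since $|h_{jk}|=|\rho_{jk}|$, the last two terms on the right have mean square $O(N^{-2})$, uniformly in $t$.

It follows that $\sqrt N\hat e$ is bounded in probability in $L^2(\omega)$, and

$$\sqrt N(\hat\theta-\theta)=\frac2{\sqrt N}\sum_jG^{-1}\langle R,\xi_j\rangle+o_P(1).$$

The central limit theorem and the delta method complete the proof. ∎

A zero slope can be covered by setting the slope estimate to zero whenever the sample covariance of $Y$ and $W$ is below $N^{-1/4}$ in absolute value. If $\beta_1=0$, this holds eventually, by the law of the iterated logarithm. If $\beta_1\ne0$, it eventually fails.

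### 3.3. Several markers with unknown cluster sizes

Now let $X$ and $W$ be vectors with one coordinate for each of $d$ markers. Suppose that $X\in[0,\infty)^d$ and $Y=\beta_0+\beta^\top X+\epsilon$, where $\epsilon$ has mean zero and is independent of $(X,W)$.

Given $X$, the counts are independent and follow the clustering model. That is, for $s\in(-\infty,0]^d$,

$$E[e^{s^\top W}\mid X]=\exp\sum_{l=1}^dX_l\psi_l(s_l),\qquad \psi_l(s)=\frac{E[e^{sC_l}]-1}{E[C_l]}. \tag{10}$$

The cluster sizes $C_l$ have arbitrary laws on the positive integers with finite means. No moments of $X$ are needed.

**Theorem 3.4.** *Suppose that*

*(M1) every $\beta_l$ is nonzero;*

*(M2) every $X_l$ is positive almost surely;*

*(M3) $X$ is not concentrated on an affine hyperplane.*

*Then any structure of the above form with the same law of $(Y,W)$ has the same $\beta_0$ and $\beta$, and the same laws of $X$, $\epsilon$ and $C_1,\dots,C_d$.*

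*Proof.* Let $M(z)=E[e^{z^\top X}]$, which is holomorphic where every $\operatorname{Re}z_l<0$. Put $m_l=\partial_l\log M$, and let $\eta$ be the characteristic function of $\beta_0+\epsilon$. Then

$$\Phi(s,t):=E[e^{s^\top W+itY}]=\eta(t)\,M(\psi(s)+it\beta).$$

Fix $s^0\in(-\infty,0)^d$ and put $z^0=\psi(s^0)$. Each $\psi_l$ is smooth on $(-\infty,0)$, with $\psi_l'>0$ and $\psi_l'(0-)=1$. Near $(s^0,0)$,

$$\partial_t\log\Phi-i\sum_l\frac{\beta_l}{\psi_l'(s_l)}\,\partial_{s_l}\log\Phi=\frac{\eta'(t)}{\eta(t)} .$$

An equivalent structure, marked with tildes, satisfies the corresponding equation with the same $\Phi$. Define

$$a_l(z_l)=\beta_l-\tilde\beta_l\,\frac{\psi_l'(s_l)}{\tilde\psi_l'(s_l)}\qquad\text{at } z_l=\psi_l(s_l).$$

Subtracting the two equations shows that $\sum_la_l(z_l)\,m_l(z+it\beta)$ does not depend on $z$ near $z^0$. This sum is holomorphic in $t$, so the same is true at $t=-i\tau$ for small real $\tau$. Replacing $z$ by $z-\tau\beta$, we find that

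$$\sum_la_l(z_l-\tau\beta_l)\,m_l(z)\quad\text{does not depend on } z. \tag{11}$$

We first show that the $a_l$ are sums of exponentials. Put $y_l(\tau)=a_l(z_l^0-\tau\beta_l)$. Differentiating (11) in each $z_k$ at $z^0$ gives

$$y'=\Lambda\Sigma y,\qquad \Lambda=\operatorname{diag}\{\beta_l/m_l(z^0)\},\qquad \Sigma=\nabla^2\log M(z^0).$$

Here $\Sigma$ is the covariance matrix of $X$ under an exponential tilt, and it is positive definite by (M3). The matrix $\Lambda$ is nonsingular by (M1). Thus $\Lambda\Sigma$ is similar to the nonsingular symmetric matrix $\Sigma^{1/2}\Lambda\Sigma^{1/2}$.

Consequently $y$ is a finite sum of exponentials $e^{\nu\tau}$ with distinct nonzero real $\nu$. For $x$ near $z_l^0$, we may therefore write $a_l(x)=\sum_\nu c_{\nu l}e^{-\nu x/\beta_l}$.

Substitute this into (11), and use the linear independence of the functions $e^{\nu\tau}$. For each $\nu$ there is a constant $c_{\nu0}$ such that

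$$\sum_{l=1}^dc_{\nu l}\,e^{-\nu z_l/\beta_l}\,E[X_le^{z^\top X}]=c_{\nu0}\,E[e^{z^\top X}]. \tag{12}$$

By analyticity, (12) holds throughout $(-\infty,0)^d$.

Next we show that all coefficients in (12) vanish. Choose $w\in(0,\infty)^d$ so that the ratios $w_l/\beta_l$ are distinct, and let $h$ be the essential infimum of $w^\top X$. For $T\ge1$ and $\delta>0$,

$$e^{-T(h+\delta)}E[X_l\mathbf 1\{w^\top X\le h+\delta\}]\le E[X_le^{-Tw^\top X}]\le e^{-(T-1)h}E[X_le^{-w^\top X}].$$

The expectation on the left is positive by (M2), and the one on the right is finite. Hence $T^{-1}\log E[X_le^{-Tw^\top X}]\to-h$. The same holds without the factor $X_l$.

Along $z=-Tw$, the $d+1$ functions in (12) thus have exponential rates $\nu w_l/\beta_l-h$, for $l=1,\dots,d$, and $-h$. These rates are distinct, so every coefficient is zero.

We conclude that each $a_l$ vanishes near $z_l^0$. Since $s^0$ was arbitrary, $\beta_l\tilde\psi_l'=\tilde\beta_l\psi_l'$ on $(-\infty,0)$. Letting $s\uparrow0$ gives $\tilde\beta_l=\beta_l$, and then $\tilde\psi_l=\psi_l$. As $\psi_l(-\infty)=-1/E[C_l]$, this determines the law of $C_l$.

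Next, $\Phi(s,0)$ determines $M$ on an open set, and so determines the law of $X$. Finally, $t\mapsto M(z^0+it\beta)$ has isolated zeros. Hence $\Phi$ determines $\eta$, and with it $\beta_0$ and the law of $\epsilon$. ∎

None of the three conditions can be dropped. Without (M3), $\beta$ is unidentified even when $X$ is observed.

For (M2), take $d=1$ and $\beta=1$. Let $X$ be Poisson with $E[z^W\mid X]=(2-z)^{-X}$, and let $\epsilon$ contain a centred independent copy $X'$ of $X$. With $\tilde X=(X+X')/2$, the slope becomes $2$ and

$$E[z^W\mid\tilde X]=\Big\{\frac{3-z}{2(2-z)}\Big\}^{2\tilde X}.$$

Both conditional laws have the form (10), because the logarithms of these generating functions have nonnegative coefficients of $z^k$ for $k\geq 1$.

For (M1), let $\zeta>0$ be nondegenerate, and let $\Gamma_1,\Gamma_2$ be standard gamma processes independent of each other and of $\zeta$. Let the $W_l$ be conditionally independent Poisson counts with means $\Gamma_l(\zeta)$, and let $Y=\zeta+\epsilon$. This is the model with $X=(\zeta,\Gamma_2(\zeta))$ and $\beta=(1,0)$. It is equally the model with $X=(\Gamma_1(\zeta),\zeta)$ and $\beta=(0,1)$.

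## 4. Numerical Example

We use the covariate law of Yang et al. (2025), an exponential distribution with mean $10$, with $\beta_0=2$ and $\beta_1=1$. The error-free covariate is omitted. All values below are calculated population quantities, and no simulation is involved.

First suppose that the markers cluster, so that $v(x)=\phi x$. With the exact extrapolant, POI-SIMEX removes a variance of $10$ when the true error variance is $10\phi$. The limits of the slope estimators are as follows.

| $\phi$ | Uncorrected | POI-SIMEX | Estimators of Section 2.2 |
|---|---|---|---|
| 1 | 0.909 | 1.000 | 1 |
| 2 | 0.833 | 0.909 | 1 |
| 3 | 0.769 | 0.833 | 1 |
| 5 | 0.667 | 0.714 | 1 |

Geometric clusters of mean size two already give $\phi=3$.

In this example the identification can be checked by hand, in the manner of Geary (1942). Let $\kappa_{ab}$ be the joint cumulant of order $a$ in $Y$ and $b$ in $W$, and let $\kappa_k$ be the cumulants of $X$. Then

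$$\kappa_{01}=\kappa_1,\quad \kappa_{02}=\kappa_2+\phi\kappa_1,\quad \kappa_{11}=\beta_1\kappa_2,\quad \kappa_{21}=\beta_1^2\kappa_3,\quad \kappa_{12}=\beta_1(\kappa_3+\phi\kappa_2).$$

Whenever $\kappa_1\kappa_3\ne\kappa_2^2$, it follows that

$$\beta_1=\frac{\kappa_{01}\kappa_{21}-\kappa_{11}^2}{\kappa_{01}\kappa_{12}-\kappa_{02}\kappa_{11}} .$$

For $\phi=3$, this is $(20000-10000)/(23000-13000)=1$.

Now consider the random intensity model, for which the same covariate is exceptional, with $V(x)=x^2$. Let $W$ be exactly Poisson given $X$. Let $\epsilon=X'-2+e$, where $X'$ is gamma with shape $0.2$ and scale $10$, and $e$ is an independent centred normal variable with variance $5$. The standard deviation of $\epsilon$ is then $5$, as in Yang et al. (2025).

Put $\tilde X=(X+X')/1.2$ and $H=X/\tilde X$. By the beta–gamma relation, $H$ is independent of $\tilde X$, with mean $1$ and variance $1/11$. The same data therefore satisfy

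$$Y=1.2\,\tilde X+e,\qquad W\mid\tilde X,H\sim\text{Poisson}(\tilde XH).$$

Here $\tilde v(x)=x+x^2/11$, in agreement with (5).

Suppose that this second structure, with normal errors and slope $1.2$, is the true one. Then POI-SIMEX converges to $1$. No test can detect the failure of the Poisson assumption, since a Poisson structure fits the data exactly.

## 5. Conclusion

The Poisson assumption is not needed to correct a linear regression from one count per subject. A quadratic error variance with unknown coefficients suffices, unless the covariate has a Meixner law whose variance function lies in the space $\mathcal L$ of unknown directions. For clustered counts of a positive density this never happens, and even the cluster-size distribution is determined. For counts with a random intensity it happens at the gamma law, where additional information, such as a second core, may be needed.

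We have not studied the efficiency or the finite-sample behaviour of the estimator, which should deteriorate near the exceptional laws and for small slopes. Theorem 3.4 establishes identification only. Root-$N$ estimation with several markers, and the corresponding questions for survival outcomes, remain to be investigated.
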